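# Quasi-Polynomial Heterogeneity Analysis of Clustered Data with Overlapping Exponential-Family Components and Full-Rank Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Clustered data are often modelled by mixtures with shared components and cluster-specific weights. The theory for the graphical version of this model assumes a bounded number of well-separated Gaussian components and a starting value near the truth. We show that variation in the weights can replace these assumptions, at a quasi-polynomial price. Let the components belong to any exponential family with a known sufficient statistic and an unknown base measure, and let the unknown weight vectors have full rank. Let $B$ bound the dimension, the number of components, the scale of the statistic and parameters, and the conditioning of the weights. Using $\exp\{O(\log^4B)\}$ observations and operations, we compute a low-dimensional statistic whose linear span contains every posterior membership probability to within $1/B$. The components may overlap arbitrarily, and two observations per cluster suffice. With larger clusters, the statistic determines the groups of clusters and their number, provided that distinct groups are $1/B$ apart. Under anchor and nondegeneracy conditions, it also determines the number of components and reduces network estimation to the labelled case. If the rank falls short by $c$, but the components are linearly separated with a margin, the cost is $\exp\{O((c+1)^6\log^5B)\}$. Exponential dependence on $c$ is necessary for statistical query algorithms.

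*Key words and phrases:* Clustered data, exponential families, graphical models, heterogeneity analysis, multicalibration.

## 1. Introduction

Suppose that observations come in $m$ known clusters, such as hospitals, and that those in cluster $i$ are independent draws from

$$P_i=\sum_{k=1}^{K_0}\pi_{ik}F_k,\qquad i=1,\ldots,m. \tag{1.1}$$

The components $F_k$ are common to all clusters. Both they and the weights $\pi_i$ are unknown. Sugasawa (2021) proposed dividing the clusters into $G$ groups with equal weights. Zeng, Ma and Zhang (in press) took the components to be Gaussian graphical models, and sought the groups, the numbers $G$ and $K_0$, and the network of each component.

Their theorem, which builds on Hao et al. (2018), gives a consistent local maximizer of a penalized likelihood when the components are well separated and bounded in number. Reaching that maximizer requires a starting value near the truth. They leave a guarantee for $G$ open, and name non-Gaussian data as a further direction. In their analysis, heterogeneity between clusters is an additional difficulty. We ask whether it is in fact what makes the problem solvable.

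Without clusters, the problem is hard even for Gaussians. General algorithms have cost at least exponential in $K_0$ (Moitra and Valiant (2010), Bakshi et al. (2022), Chen, Kontonis and Shah (2024)), and statistical query lower bounds support this (Diakonikolas, Kane and Stewart (2017)). Faster methods use special structure, such as identity covariances (Diakonikolas and Kane (2024), Do and Dao (2026)).

With clusters, there are two cases. If the weights are known and have full rank, one can invert them and train as if labels were observed (Patrini et al. (2017)). For singular weights, Diakonikolas et al. (2025) prove a superpolynomial statistical query lower bound with three classes, in a model without a margin assumption.

If the weights are unknown, the literature mainly concerns identification and consistency. Katz-Samuels, Blanchard and Scott (2019) optimize over Vapnik–Chervonenkis classes, and Kanamori, Hirose and Yamamoto (2026) use independence within components. Closest to us, Lee, Gilad-Bachrach and Caruana (2013) recover components with disjoint supports, given a learner that competes with every union of supports. Roberts et al. (2022) recover components with anchor regions, given the conditional law of the cluster label; see also Bonnet-Guerrini et al. (2026). Supplying that learner or that conditional law is the computational problem. A grid search over the weights of $K_0$ clusters has cost exponential in $K_0^2$. For general overlapping exponential families, we know of no published guarantee that is subexponential in $K_0$.

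We make two contributions. First, for full-rank weights, we solve this computational problem in quasi-polynomial time for every exponential family, without separation or initialization. The base measure is arbitrary and unknown, as in the density ratio model of Anderson (1979). The result therefore covers Gaussian, Ising and mixed graphical models, with no sparsity or mixing condition. Second, for separated components, we show that the cost is governed by the rank deficiency of the weights. The upper bound is quasi-polynomial for polylogarithmic deficiency, and a lower bound is exponential in the deficiency.

Several ingredients are borrowed. The iteration is a form of low-degree multicalibration (Hébert-Johnson et al. (2018), Gopalan et al. (2022)). Extracting latent information from paired observations goes back to Breiman and Friedman (1985); see also Tosh, Krishnamurthy and Hsu (2021). Repeated compression to $K$ dimensions appears in Diakonikolas and Kane (2024). We use the polynomials of Newman (1964) in the manner of Beigel, Reingold and Spielman (1995) and Klivans and Servedio (2008). The new ingredients are two polynomial inequalities, which show that the iteration cannot stall at a wrong answer.

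Section 2 describes the procedure, and Section 3 states the results. Section 4 applies them to graphical models, and Section 5 discusses their limits. All proofs are in the Supplementary Material below.

## 2. Methods

Form $N$ disjoint pairs of observations, each pair lying within one cluster. Let $\omega_i>0$ be the fraction of pairs from cluster $i$. A random pair $(X,X')$ has latent labels $(Z,Z')$ with joint law

$$\Xi=\sum_i\omega_i\pi_i\pi_i^\top .$$

Write $w=\Xi\mathbf 1$ and $W=\operatorname{diag}(w)$. The pooled law is $\mu=\sum_kw_kF_k$, and the posterior probabilities are $h_k(x)=\Pr(Z=k\mid X=x)$. Norms of scalar functions are taken in $L^2(\mu)$, and norms of vectors are Euclidean.

The *deficiency* is $c=K_0-\operatorname{rank}\Xi$. With $G$ groups whose weights are in general position, $c=\max(K_0-G,0)$.

### 2.1 Estimation target

Let $U=W^{-1}\operatorname{range}(\Xi)$. This space contains $\mathbf 1$, and it equals $\mathbb R^{K_0}$ when $c=0$. Since

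$$dP_i/d\mu=(W^{-1}\pi_i)^\top h,\qquad W^{-1}\pi_i\in U, \tag{2.1}$$

the functions $\alpha^\top h$ with $\alpha\in U$ describe all differences between clusters. Let $K\ge K_0$ be a known upper bound.

**Definition 1.** A map $\psi$ into $\mathbb R^K$ is a *$B$-summary* if $\|\psi(x)\|\le B^2$ for all $x$, $E\psi\psi^\top\preceq I$, and the following holds. For every $\alpha\in U$ with $\|\alpha\|_\infty\le1$, there is a vector $a$ with

$$\|a\|\le2,\qquad \|\alpha^\top h-a^\top\psi\|\le 1/B .$$

**Rationale.** Pairs reveal the span of the best linear predictors of the functions $\alpha^\top h$ from any given features. They do not reveal which predictor belongs to which component. We therefore add, as new features, all low-degree monomials in the current predictors and a known statistic $T$. The span of these monomials does not depend on the unknown coordinates.

Suppose that $c=0$ and that the new features give no improvement. If $u_k$ predicts $h_k$, then $h_ku_l-h_lu_k$ is nearly orthogonal to every low-degree polynomial in $u_k$, $u_l$ and $\log(h_l/h_k)$. One cannot finish by approximating the logistic function, because that takes degree polynomial in its range. We instead construct a polynomial of polylogarithmic degree whose product with $h_ku_l-h_lu_k$ essentially dominates the square of that quantity. Thus $h_ku_l\approx h_lu_k$, and summing over $l$ gives $u_k\approx h_k$.

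### 2.2 Computation

Given $B$ and a degree $D$, set

$$R=B^2,\quad \lambda=B^{-8},\quad M=B^{10},\quad \tau=M^{-2D-2},\quad \xi=\frac{\lambda\tau^2}{8B^2},\quad t_*=\lceil B/\tau^2\rceil .$$

Start from the single feature $\Phi_0=1$. For $t=0,\ldots,t_*$, perform three steps.

1. Using fresh pairs, estimate $S=E\Phi_t(X)\Phi_t(X)^\top$ and $\Gamma=E\Phi_t(X)\Phi_t(X')^\top$ to within $\xi$ in operator norm. Use sample means, and symmetrize $\widehat\Gamma$.
2. Let $Q$ contain the top $K$ orthonormal eigenvectors of $\widehat\Gamma$, or all of them if there are fewer. Choose $V$ with the same column space as $(\widehat S+\lambda I)^{-1}Q$ and with $V^\top(\widehat S+\lambda I)V=I$. Put $\psi_t=V^\top\Phi_t$, padded with zeros to length $K$.
3. Let $\mathcal G_t=\{x:\|\psi_t(x)\|\le R,\ \|T(x)\|\le R\}$. Obtain $\Phi_{t+1}$ by appending to $\Phi_t$ every monomial of degree at most $D$ in $(\psi_t/R,T/R)$, multiplied by $1_{\mathcal G_t}$.

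The output is $\psi=\psi_{t_*}1_{\mathcal G_{t_*}}$.

**Remark 1.** The procedure needs neither $K_0$ nor $G$. We count real arithmetic operations and evaluations of $T$, and treat standard matrix factorizations as having polynomial cost.

## 3. Theoretical properties

Throughout, $B$ is known and exceeds a sufficiently large absolute constant. The letters $C$ and $C_0$ denote sufficiently large absolute constants, with $C_0$ chosen first.

**Condition 1.** We have $K_0\le K\le B$ and $\min_kw_k\ge1/B$. Every nonzero eigenvalue of $\Xi$ is at least $1/B$.

**Condition 2.** The statistic $T$ has at most $B$ coordinates, one of which is the constant $1$, and $E\|T(X)\|^2\le B$.

**Condition 3 (exponential family).** There are a measure $F_0$ and vectors $\theta_k$, all unknown, such that $dF_k=\exp(\theta_k^\top T)\,dF_0$ and $\|\theta_k-\theta_l\|\le B$ for all $k,l$.

**Condition 4 (separation).** For $k\ne l$, there are unknown vectors $\theta_{kl}=-\theta_{lk}$ with $\|\theta_{kl}\|\le B$ and $F_k(\theta_{kl}^\top T<1)\le\zeta$.

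Conditions 3 and 4 are alternatives. Under Condition 3, normalizing constants are absorbed in the constant coordinate. The pooled law is unrestricted, because $F_0$ is arbitrary, so the cluster structure is indispensable.

Condition 1 does not require groups. Zeng, Ma and Zhang simulate the weights from a symmetric Dirichlet law. With parameter $a$, that law has a second moment matrix with smallest eigenvalue $1/\{K_0(aK_0+1)\}$.

**Theorem 1 (arbitrary overlap).** *Suppose that Conditions 1–3 hold, $c=0$, and $N\ge\exp(C\log^4B)$. With $D=\lceil C_0\log^3B\rceil$, the procedure uses at most $\exp(C\log^4B)$ operations and returns a $B$-summary with probability at least $1-1/B$.*

**Theorem 2 (arbitrary deficiency).** *Let $H=\exp\{C(c+1)^6\log^5B\}$. Suppose that Conditions 1, 2 and 4 hold, $\zeta\le1/H$, and $N\ge H$. With $D=\lceil C_0(c+1)^6\log^4B\rceil$, the procedure uses at most $H$ operations and returns a $B$-summary with probability at least $1-1/B$. A known upper bound may replace $c$ throughout.*

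In both theorems, the same cost bound covers an evaluation of $\psi$.

**Theorem 3 (groups and components).** *Assume the hypotheses of Theorem 1 or Theorem 2, with a larger constant $C$. Each task below can be carried out with probability at least $1-1/B$, at the cost stated there. For parts 1 and 2, suppose that every cluster has $\lceil B^C\log(2m)\rceil$ further observations outside the pairs, and multiply the cost by their total number.*

1. *(Cluster laws) Estimate every $dP_i/d\mu$ to within $1/B$ in $L^2(\mu)$.*
2. *(Groups) Suppose that any two clusters have either the same law or total variation distance at least $1/B$. Recover the groups of clusters with equal laws, and hence $G$, exactly.*
3. *(Overlapping components) In the setting of Theorem 1, suppose that $Ehh^\top\succeq I/B$, and that $\mu(h_k\ge1-B^{-15})\ge\gamma$ for all $k$ and a known $\gamma>0$. Replace $B$ by $B/\gamma$ in the bounds on $N$ and the cost. Recover $K_0$, and find functions $\widehat h_k$ with values in $[0,1]$ such that $E|\widehat h_k-h_k|\le B^{-2}$ after relabelling.*
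4. *(Separated components) In the setting of Theorem 2, suppose that $\sum_i\omega_i(\pi_{ik}/w_k-\pi_{il}/w_l)^2\ge1/B$ for all $k\ne l$. Recover $K_0$ and functions $\widehat h_k$ as in part 3.*

A statistical query algorithm (Kearns (1998)) sees only expectations of functions of $(i,X,X')$ with values in $[-1,1]$, each up to an adversarial error called the tolerance. The procedures for Theorems 1 and 2, and for parts 1 and 2 of Theorem 3, use only averages of bounded functions.

**Theorem 4 (lower bound).** *Let $c\ge3$, let $r\ge(c-1)^2$ be prime, and put $p=(c-1)^2r$ and $B=p^C$. Consider models on $\{0,1\}^p$ with $T=(1,x)$, two equally weighted clusters, and deficiency at most $c$. Assume Conditions 1, 2 and 4 with $\zeta=0$, and that the two laws are equal or at least $1/B$ apart in total variation. Any statistical query algorithm with tolerance $r^{-(c-1)/4}$ that determines $G$ with probability $2/3$ on all these models makes at least $r^{(c-1)/2}/48$ queries. The same holds with Condition 3 in place of Condition 4.*

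**Remark 2.** Since $r\ge p^{1/2}$, the lower bound is $B^{\Omega(c)}$. Thus, for separated components, polylogarithmic deficiency marks the boundary of quasi-polynomial statistical query complexity. Theorem 4 also shows that the rank assumption cannot simply be deleted from Theorem 1.

**Remark 3.** The extra assumptions in parts 3 and 4 serve to identify individual components. Part 3 uses an approximate version of the anchor condition of Roberts et al. (2022). The anchor regions may lie far in the tails, since $\gamma=\exp(-\log^{O(1)}B)$ keeps the cost quasi-polynomial. Parts 1 and 2 hold even when the components are not identifiable.

## 4. Application to graphical models

Take $T=(1,x,xx^\top)$ with $x\in\mathbb R^p$. Gaussian graphical models satisfy Conditions 2 and 3 with $B=p^{O(1)}$ whenever their means, covariances and precision matrices have polynomially bounded norms. So do Ising models with polynomially bounded parameters, on any graphs and at any temperature. Mixed and higher-order graphical models are covered by changing $T$.

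**Corollary 1.** *Assume part 3 or part 4 of Theorem 3. Suppose that, for each $k$, some method recovers the network of $F_k$ from $n_0\le B$ independent draws with probability at least $1-\delta$. Then all $K_0$ networks can be recovered from the unlabelled clustered data with probability at least $1-2/B-K_0(\delta+n_0/B)$, using one call to that method per component.*

For Gaussian components, one may threshold the inverse sample covariance. For Ising components of bounded width, one may use Klivans and Meka (2017). Both need the usual lower bound on edge strengths.

## 5. Discussion

Full-rank variation in the mixing weights gives a global guarantee for every exponential family, with no separation and no knowledge of the base measure. For separated components, the difficulty depends on the number of missing directions of variation.

These results concern what can be computed. The sample sizes are far too large for practice, and we report no numerical study. They do not replace the local rates of Zeng, Ma and Zhang, which need much less data once a good starting value is available.

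Two questions remain open. We do not know whether polynomial cost is possible in Theorem 1. We also have no upper bound for general overlapping components when $c\ge1$.

## Supplementary Material

### S1. Two polynomial inequalities

Let $M$ be large and put $\Lambda=\lceil\log M\rceil$. The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients. A polynomial has *size* at most $D$ if its degree is at most $D$ and its coefficient norm is at most $M^D$. Sizes add under multiplication. A polynomial of size $D$ is bounded by $M^{2D}$ when its arguments are bounded by $M$.

Define $\mathcal N(t)=\prod_{i=0}^{2\Lambda}(1+2^{-i}t)$. Then $|\mathcal N(t)|\le e^2$ for $|t|\le1$, and $\mathcal N(t)\ge1$ for $t\ge0$. Moreover,

$$\mathcal N(t)\ge2,\qquad |\mathcal N(-t)|\le\mathcal N(t)/3\qquad(1\le t\le M). \tag{S1}$$

Indeed, each factor of $|\mathcal N(-t)|/\mathcal N(t)$ is at most one, and a factor with $2^{-i}t\in[1,2]$ is at most $1/3$.

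**Lemma 1.** *Let $f=(a+be^s)/(1+e^s)$. There is a polynomial $q(a,b,s)$ of size $O(\Lambda^3)$ such that $qf\ge f^2-2/M$ whenever $|a|,|b|,|s|\le M$.*

*Proof.* Put $L=50\Lambda^2$ and $n=7L\Lambda$. Let $e_n(z)=\sum_{i<n}z^i/i!$ and $\rho(s)=(s/4)^n/n!$. Define

$$A(s)=e_n(s/4)^2+\rho(s)^2\mathcal N(s/L)^{2L},\qquad Y=aA(-s)+bA(s),$$

$$\omega=6M^3(Mab)^{2L},\qquad q=a+b+\omega Y .$$

The polynomial $A$ has degree at most $20L\Lambda$ and coefficient norm at most $e^{1/2}+e^4\le60$. Hence $q$ has size $O(\Lambda^3)$, and $0\le A\le60e^{2L^2/5}$ on $[-M,M]$. We claim that

$$\omega Yf\ \ge\ 2M^3f^2\,1\{|ab|\ge1/M\}-1/M. \tag{S2}$$

*Case 1: $|s|\le L$.* Since $n\ge6L$, we have $|\rho(s)|\le\{eL/(4n)\}^n\le e^{-2n}$. Taylor's theorem gives

$$|A(s)-e^{s/2}|\le3e^{L/2-2n}+e^{4L-4n}\le e^{-n}.$$

Thus $Y$ is within $2Me^{-n}$ of $2\cosh(s/2)f$. As $|f|\le M$, it follows that $Yf\ge f^2-2M^2e^{-n}$. Now (S2) follows from $\omega\le6M^{3+6L}$ and $e^{-n}\le M^{-7L}$.

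*Case 2: $s>L$.* The Lagrange remainder at a negative argument gives $|e_n(-s/4)|\le e^{-s/4}+\rho(s)$. Write $\mathcal N=\mathcal N(s/L)$. By (S1),

$$A(-s)\le2e^{-L/2}+3\cdot4^{-L}\rho(s)^2\mathcal N^{2L},\qquad A(s)\ge1+\rho(s)^2\mathcal N^{2L}.$$

Therefore $A(-s)\le\vartheta A(s)$, where $\vartheta=3e^{-L/2}$.

Suppose first that $|b|\ge2\vartheta|a|$. Then $Y$ and $f$ both have the sign of $b$, with $|Y|\ge|b|/2$ and $|f|\le3|b|/2$. Hence $Yf\ge f^2/3$, which gives (S2).

Otherwise $|Mab|\le6M^3e^{-L/2}\le e^{-L/4}$. The indicator in (S2) is then zero, and

$$|\omega Yf|\le720M^5e^{-L^2/2+2L^2/5}\le1/M .$$

The case $s<-L$ follows from the symmetry $(a,b,s)\mapsto(b,a,-s)$. This proves (S2).

Finally, write $f=va+(1-v)b$ with $v\in[0,1]$. Then

$$(a+b)f=va^2+(1-v)b^2+ab\ge f^2+ab .$$

Together with (S2), this proves the lemma when $|ab|<1/M$. When $|ab|\ge1/M$, use instead $(a+b)f\ge-2M|f|\ge-M^3f^2-1/M$. ∎

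**Lemma 2.** *Let $2\le n\le M$ and $b_1,\ldots,b_n\in[-1,1]^2$. There is a polynomial $q$ of size $O(n^6\Lambda^4)$, in $y\in\mathbb R^2$ and variables $s_{kl}=-s_{lk}$ for $k\neq l$, with the following property. Suppose that $\|y\|\le M$, all $|s_{ll'}|\le M$, and some index $k$ has $s_{kl}\ge1$ for every $l\ne k$. Then*

$$\det(b_k,y)\,q\ \ge\ \det(b_k,y)^2-1/M .$$

*Proof.* Rotate the plane so that every nonzero $b_l$ makes an angle of at least $\pi/(2n)$ with the second axis. This preserves determinants and changes sizes by at most a constant factor. We can then write $b_l=\beta_l(1,z_l)$, with $|\beta_l|\le\sqrt2$ and $|z_l|\le n$. Put $\ell_l=y_2-z_ly_1$, so that $\det(b_l,y)=\beta_l\ell_l$. Choose signs $\sigma_l$ with $\beta_l=\sigma_l|\beta_l|$. Below, $k$ is the distinguished index. The polynomial $q$ will not depend on it.

*Step 1: selecting the index.* For $0<\eta\le1/4$, let $j$ be the least integer with $9^j\ge3n/\eta$. Define

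$$V_{ll'}=\mathcal N(s_{ll'})^{2j},\qquad \Omega=\prod_{l<l'}(V_{ll'}+V_{l'l}),\qquad P_l^\eta=\Omega\prod_{l'\ne l}\frac{V_{ll'}}{V_{ll'}+V_{l'l}} .$$

These are nonnegative polynomials of size $O\{n^2\Lambda\log(n/\eta)\}$. By (S1), $P_l^\eta\le9^{-j}\Omega$ for $l\ne k$, and $P_k^\eta\ge(1+9^{-j})^{-n}\Omega\ge\Omega/3$. After cancellation, every factor of $P_k^\eta$ is at least one. Hence

$$P_k^\eta\ge1,\qquad\sum_{l\ne k}P_l^\eta\le\eta P_k^\eta. \tag{S3}$$

*Step 2: points on the lines $\ell_l=0$.* Fix $\delta_1\in(0,1)$, to be chosen shortly. Let $\varphi_l$ be the interpolating polynomial of $z\mapsto\arctan\{(z-z_l)/\delta_1\}$ at the distinct values among $z_1,\ldots,z_n$. Since $|\arctan^{(i)}|\le(i-1)!$ for $i\ge1$, the divided differences of order $i$ are at most $2\delta_1^{-i}$. By Newton's formula, $\varphi_l$ has coefficient norm at most $2n\{(n+1)/\delta_1\}^n$, however close the nodes are.

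Let $n'\in\{n,n+1\}$ be odd, and define the polynomial

$$q_1=3(2nM)^{n'}\sum_l\sigma_lP_l^{1/4}\,y_1^{n'}\varphi_l(y_2/y_1).$$

Here the superscript $1/4$ is the value of $\eta$. Put $E_k=\sigma_k\ell_kq_1-\ell_k^2$.

Consider $y=t(1,z)$, where $z$ is a node and $|t|\le M$. If $|z-z_k|\ge\delta_1$, then $|\varphi_k(z)|\ge\pi/4$, while $|\varphi_l(z)|\le\pi/2$ for all $l$. Using (S3), $\pi/8>1/3$ and $|\ell_k|\le2n|t|$, we obtain

$$\sigma_k\ell_kq_1\ge(2nM|t|)^{n'}|\ell_k|\ge M^{n'}|\ell_k|^{n'+1}\ge\ell_k^2-M^{-2}.$$

If $|z-z_k|<\delta_1$, then $|E_k|\le\delta_1M^{O(n^2\Lambda^2)}$. The second factor does not depend on $\delta_1$, because only values of $\varphi_l$ at nodes occur. We can therefore choose $\delta_1=M^{-O(n^2\Lambda^2)}$ so that $E_k\ge-M^{-2}$ in both cases. With this choice, $q_1$ has size $O(n^3\Lambda^2)$.

*Step 3: points near the lines.* Choose $D_1$, with $n^3\Lambda^2\le D_1=O(n^3\Lambda^2)$, so that $|E_k|$ and $|\partial E_k/\partial y_2|$ are at most $M^{D_1}$ for $\|y\|\le2M$. Put $Y=\prod_l\ell_l$ and $\delta_2=M^{-n(D_1+2)}$.

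If $|Y|\le\delta_2$, then $|\ell_l|\le M^{-D_1-2}$ for some $l$. Changing $y_2$ by this amount moves $y$ onto a line. Thus

$$E_k\ge-2M^{-2}\qquad\text{whenever }|Y|\le\delta_2. \tag{S4}$$

*Step 4: the remaining points.* Put $M_1=2M^2$, which bounds every $|\ell_l|$. Let $\delta_3=\delta_2/M_1^n$ and $\eta=\delta_3^2/(2M_1)$. For an integer $J$, define

$$q_2=2M^{D_1}\delta_3^{-2}(Y/\delta_2)^{2J}\sum_l\sigma_lP_l^\eta\ell_l .$$

The polynomials $P_l^\eta$ now have size $O(n^6\Lambda^4)$.

If $|\ell_k|\ge\delta_3^2$, then (S3) gives $\sigma_k\ell_k\sum_l\sigma_lP_l^\eta\ell_l\ge\ell_k^2/2$, so $\sigma_k\ell_kq_2\ge0$. If $|Y|>\delta_2$, then in fact $|\ell_k|\ge\delta_3$, and so $\sigma_k\ell_kq_2\ge M^{D_1}\ge|E_k|$.

If $|\ell_k|<\delta_3^2$, then $|Y|/\delta_2\le\delta_3\le M^{-n^4\Lambda^2}$. A suitable $J=O(n^2\Lambda^2)$ therefore gives $|\ell_kq_2|\le M^{-2}$. With this $J$, the size of $q_2$ is $O(n^6\Lambda^4)$.

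Combining these bounds with (S4) shows that $\sigma_k\ell_k(q_1+q_2)\ge\ell_k^2-3M^{-2}$ in every case. Take $q=2(q_1+q_2)$, multiply the inequality by $2|\beta_k|$, and use $\beta_k^2\le2|\beta_k|\le3$. ∎

### S2. Proof of Theorems 1 and 2

Choose $C_0$ so that $D-1$ bounds the size in Lemma 1 for Theorem 1, and the size in Lemma 2 with $n=c+2$ for Theorem 2. Expectations of fitted functions are conditional on the training data.

*Step 1: sampling and cost.* All features are bounded by one. Their number is at most $1+(t_*+1)(2B+1)^D=\exp\{O(D\log B)\}$.

Suppose first that the pairs are independent and identically distributed. By Hoeffding's inequality and a union bound, $N_1=\exp\{O(D\log B)\}$ pairs make every estimate accurate to within $\xi$, except with probability $1/(2B)$.

To obtain such pairs, draw $N_1$ indices with replacement from the $N$ available pairs. The result can be coupled with an independent sample so that the two agree unless an index repeats. If $N\ge BN_1^2$, a repetition has probability at most $1/(2B)$.

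The cost is polynomial in $N_1$ and the number of features. This gives the stated bounds. From now on, assume that all estimates are accurate.

*Step 2: compression preserves the ridge fits.* Define

$$J_t(\alpha)=\min_b\big\{\|\alpha^\top h-b^\top\Phi_t\|^2+\lambda\|b\|^2\big\}.$$

With $A=E\Phi_th^\top$, the minimizer is $b=(S+\lambda I)^{-1}A\alpha$. If $\|\alpha\|_\infty\le1$, it satisfies $b^\top(S+\lambda I)b\le1$.

Since $E(\Phi_t\mid Z=k)=Ae_k/w_k$, we have

$$\Gamma=A\widetilde\Xi A^\top,\qquad\widetilde\Xi=W^{-1}\Xi W^{-1}.$$

The range of $\widetilde\Xi$ is $U$. Its nonzero eigenvalues are those of $\Xi^{1/2}W^{-2}\Xi^{1/2}\succeq\Xi$, so they are at least $1/B$. Consequently $\alpha\alpha^\top\preceq B^2\widetilde\Xi$ for every $\alpha\in U$ with $\|\alpha\|_\infty\le1$. Fix such an $\alpha$.

Put $P=I-QQ^\top$. As $\operatorname{rank}\Gamma\le K$, Weyl's inequality gives $P\Gamma P\preceq2\xi I$. Hence $\|PA\alpha\|\le B\sqrt{2\xi}$.

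Let $\widetilde b=(\widehat S+\lambda I)^{-1}QQ^\top A\alpha$. Then $\widetilde b=Va(\alpha)$ for a linear map $a(\cdot)$, and

$$(\widehat S+\lambda I)(b-\widetilde b)=(\widehat S-S)b+PA\alpha .$$

In the norm $\|v\|_*^2=v^\top(\widehat S+\lambda I)v$, this yields

$$\|b-\widetilde b\|_*\le\xi/\lambda+B\sqrt{2\xi/\lambda}\le\tau .$$

Also $S\preceq\widehat S+\lambda I$, $\|a(\alpha)\|=\|\widetilde b\|_*$ and $\|b\|_*^2\le1+\xi/\lambda$. Therefore

$$\|b^\top\Phi_t-a(\alpha)^\top\psi_t\|\le\tau,\qquad\|a(\alpha)\|\le2,\qquad E\psi_t\psi_t^\top\preceq I. \tag{S5}$$

Markov's inequality now gives $\mu(\mathcal G_t^c)\le2B^{-3}$.

*Step 3: some round makes almost no progress.* The $J_t$ are nonnegative quadratic forms on $\mathbb R^{K_0}$, and they decrease with $t$. Their traces are at most $\sum_kEh_k^2\le1$. Thus some $t<t_*$ has $\operatorname{tr}(J_t-J_{t+1})\le\tau^2/B$. Fix this $t$. Then $J_t(\alpha)-J_{t+1}(\alpha)\le\tau^2$ whenever $\|\alpha\|_\infty\le1$.

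Let $\phi$ be a feature appended in round $t$. Optimizing its coefficient alone lowers the ridge objective by at least $[E\{(\alpha^\top h-b^\top\Phi_t)\phi\}]^2/(1+\lambda)$. Together with (S5), this gives

$$\big|E[\{\alpha^\top h-a(\alpha)^\top\psi_t\}\phi]\big|\le3\tau\qquad(\alpha\in U,\ \|\alpha\|_\infty\le1). \tag{S6}$$

*Step 4: a sparse basis.* Take any basis matrix of $U$. Choose a set $\mathcal I$ of $K_0-c$ rows with the largest absolute determinant, and multiply on the right by the inverse of that submatrix. This gives a basis $\{\alpha^{(i)}:i\in\mathcal I\}$ that equals the standard basis on $\mathcal I$. By Cramer's rule, $\|\alpha^{(i)}\|_\infty\le1$.

Every $\alpha\in U$ equals $\sum_{i\in\mathcal I}\alpha_i\alpha^{(i)}$. In particular, $\sum_i\alpha^{(i)}=\mathbf 1$. Any two basis vectors are jointly supported on a set of $c+2$ indices. Put

$$g_i=\alpha^{(i)\top}h,\qquad u_i=a(\alpha^{(i)})^\top\psi_t,\qquad d_{ij}=g_iu_j-g_ju_i .$$

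*Step 5: the $d_{ij}$ are small.* Fix $i\neq j$. Let $q$ be a polynomial of size at most $D-1$, evaluated at $u_i$, $u_j$ and linear forms $\theta^\top T$ with $\|\theta\|\le2B$. Each argument is a linear form in $(\psi_t/R,T/R)$ with coefficient norm at most $2B^4\le M/2$. Thus $u_iq$ and $u_jq$ have degree at most $D$ and coefficient norm at most $M^{2D}$ in those variables. Since $d_{ij}=(g_i-u_i)u_j-(g_j-u_j)u_i$, (S6) implies

$$|E(d_{ij}\,q\,1_{\mathcal G_t})|\le6\tau M^{2D}\le1/M. \tag{S7}$$

We show that some such $q$ satisfies

$$E(d_{ij}\,q\,1_{\mathcal G_t})\ge E(d_{ij}^21_{\mathcal G_t})-2/M. \tag{S8}$$

For Theorem 1, we have $g_i=h_i$. Apply Lemma 1 with $a=u_j$, $b=-u_i$ and

$$s=\log(h_j/h_i)=\log(w_j/w_i)+(\theta_j-\theta_i)^\top T .$$

Then $d_{ij}=(h_i+h_j)f$. Since $h_i+h_j\le1$, we get $d_{ij}q\ge d_{ij}^2-2/M$ on $\mathcal G_t$, which proves (S8).

For Theorem 2, put $b_k=(\alpha_k^{(i)},\alpha_k^{(j)})$ and $y=(u_i,u_j)$. Then $d_{ij}=E\{\det(b_Z,y)\mid X\}$. Apply Lemma 2 to the $c+2$ supporting indices, with $s_{kl}=\theta_{kl}^\top T$. Its inequality holds trivially when $Z$ is not one of these indices, because then $b_Z=0$.

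On $\mathcal G_t$, the inequality with $k=Z$ can therefore fail only on an event of probability at most $B\zeta$, and then by at most $M^{2D}$. For large $C$ we have $\zeta\le\tau$, so this event contributes at most $1/M$. Conditional Jensen's inequality gives (S8).

By (S7) and (S8), $\|d_{ij}1_{\mathcal G_t}\|\le2B^{-5}$.

*Step 6: conclusion.* The constant feature gives $J_t(\mathbf 1)\le\lambda$. Hence $\|1-\sum_ju_j\|\le\sqrt\lambda+\tau\le2B^{-4}$. Since $\sum_jg_j=1$,

$$g_i-u_i=\sum_jd_{ij}+g_i\Big(1-\sum_ju_j\Big).$$

It follows that $\|(g_i-u_i)1_{\mathcal G_t}\|\le4B^{-4}$. By linearity, for $\alpha\in U$ with $\|\alpha\|_\infty\le1$,

$$\|\{\alpha^\top h-a(\alpha)^\top\psi_t\}1_{\mathcal G_t}\|\le4B^{-3}.$$

The function $a(\alpha)^\top\psi_t1_{\mathcal G_t}$ is a combination of appended features whose coefficient vector has length at most $2R$. Therefore

$$J_{t_*}(\alpha)\le J_{t+1}(\alpha)\le16B^{-6}+2B^{-3}+4\lambda R^2\le3B^{-3}.$$

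Apply (S5) in the last round, and truncate to $\mathcal G_{t_*}$. The squared error is at most $4B^{-3}+2B^{-3}\le B^{-2}$. The remaining requirements of Definition 1 follow from (S5) and the truncation. ∎

### S3. Proof of Theorem 3 and Corollary 1

Compute a $B'$-summary $\psi$, with $B'=(B/\gamma)^{20}$ in part 3 and $B'=B^{20}$ otherwise. Further independent pairs are obtained as in Step 1 of Section S2.

Let $f=\alpha^\top h$, where $\alpha\in U$ and $\|\alpha\|_\infty\le A$. Writing $Ef^2=a^\top E(f\psi)+E\{f(f-a^\top\psi)\}$ and using Definition 1 gives

$$\frac{\|f\|(\|f\|-A/B')}{2A}\le\|E(f\psi)\|\le\|f\|. \tag{S9}$$

*Parts 1 and 2.* Put $m_i=\int\psi\,dP_i$. Since $\psi$ is bounded by a power of $B$, Hoeffding's inequality estimates all the $m_i$ and $E\psi\psi^\top$ to within any prescribed fixed power of $1/B$.

Up to a constant, $\|a^\top\psi-dP_i/d\mu\|^2$ equals $a^\top E(\psi\psi^\top)a-2a^\top m_i$. By (2.1), some $a$ with $\|a\|\le2B$ has error at most $B/B'$. Minimizing the estimated quadratic over this ball proves part 1.

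If $P_i$ and $P_j$ are $1/B$ apart, then $f=d(P_i-P_j)/d\mu$ has $\|f\|\ge2/B$. Applying (S9) with $A=B$ gives $\|m_i-m_j\|\ge B^{-3}$. Joining clusters whose estimated means are within $B^{-3}/2$ proves part 2.

*A regression for parts 3 and 4.* Define

$$v_k=E\{\psi(X')\mid Z=k\}=E\{\psi\,(\widetilde\Xi e_k)^\top h\},\qquad \eta(x)=E\{\psi(X')\mid X=x\}=\sum_kh_k(x)v_k .$$

The entries of $\widetilde\Xi$ lie in $[0,B]$, so $\|v_k\|\le B$. The $j$th coordinate of $\eta$ is $\alpha^\top h$, where $\alpha=\widetilde\Xi E(h\psi_j)\in U$ and $\|\alpha\|_\infty\le B$.

Regress each coordinate of $\psi(X')$ on $\psi(X)$, with coefficients in the ball of radius $2B$. Using a number of fresh pairs polynomial in $B'$, this gives, except with probability $B^{-2}$, an estimate with

$$E\|\widehat\eta(X)-\eta(X)\|^2\le2B^3/B'^2. \tag{S10}$$

*Part 3.* Let $\mathbf V=(v_1,\ldots,v_{K_0})$. For a unit vector $z$, the function $f=(\widetilde\Xi z)^\top h$ has $\|f\|\ge B^{-3/2}$, and $\mathbf Vz=E(f\psi)$. Applying (S9) with $A=B^{3/2}$ shows that $\sigma_{\min}(\mathbf V)\ge B^{-5}$.

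Evaluate $\widehat\eta$ at $\lceil B/\gamma\rceil$ fresh observations, and put $\rho=3B^{-14}$. By (S10), Markov's inequality and the anchor condition, two statements hold except with probability $B^{-2}$. Every resulting point is within $\rho$ of the simplex $\operatorname{conv}(v_1,\ldots,v_{K_0})$, and every vertex has a point within $\rho$ of it.

We use the vertex test of Arora et al. (2012). Put $r=10\rho B^6$. Call a point *exposed* if it is more than $2\rho$ from the convex hull of the points lying more than $r$ from it. The distance to an empty set is infinite.

A point more than $r+\rho$ from every vertex is not exposed. Indeed, the hull in question then includes a point within $\rho$ of each vertex.

Conversely, let $x$ be within $\rho$ of $v_k$. Let $L_k$ be the $k$th row of $\mathbf V^+$, so that $\|L_k\|\le B^5$ and $L_kx\ge1-\rho B^5$. The simplex has diameter at most $2B$. Hence every point $x'$ more than $r$ from $x$ satisfies

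$$L_kx'\le1-\frac{r-2\rho}{2B}+\rho B^5 .$$

The distance from $x$ to the hull of these points is at least $(r-2\rho)/(2B^6)-2\rho>2\rho$. Thus $x$ is exposed.

All exposed points therefore lie within $31B^{-8}$ of vertices, and every vertex is represented. Joining exposed points within distance $B^{-6}$ gives exactly $K_0$ classes. Take one point from each class as a column of $\widehat{\mathbf V}$. After relabelling, $\|\widehat{\mathbf V}^+\|\le2B^5$ and

$$\|\widehat{\mathbf V}^+\widehat\eta(x)-h(x)\|\le2B^5\{\|\widehat\eta(x)-\eta(x)\|+31B^{-8}\}.$$

Clip each coordinate to $[0,1]$ and apply (S10).

*Part 4.* The rule that selects the index $k$ with $\theta_{kl}^\top T\ge1$ for all $l\neq k$ fails to return $Z$ with probability at most $B\zeta$. Since $h$ is the best mean-square predictor of $e_Z$, we have $E\|e_Z-h(X)\|^2\le2B\zeta$. Hence $Ehh^\top\succeq W-2B\zeta I\succeq I/(2B)$.

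For $z=e_k-e_l$, the assumption says that $z^\top\widetilde\Xi z\ge1/B$. Thus $f=(\widetilde\Xi z)^\top h$ has $\|f\|^2\ge1/(4B^3)$. Applying (S9) with $A=B$ gives $\|v_k-v_l\|\ge B^{-5}$. By (S10) and the bound on $e_Z-h$,

$$\Pr\{\|\widehat\eta(X)-v_Z\|>B^{-6}\}\le B^{-24}.$$

Evaluate $\widehat\eta$ at $B^2$ fresh observations, and join points within distance $2B^{-6}$. Except with probability $B^{-2}$, this gives exactly one class per component. Choose a representative of each class. Let $\widehat h_k(x)$ indicate that the $k$th representative is nearest to $\widehat\eta(x)$. Then

$$E|\widehat h_k-h_k|\le E|\widehat h_k(X)-1\{Z=k\}|\le B^{-24}.$$

*Corollary 1.* Accept a fresh observation $x$ for component $k$ with probability $\widehat h_k(x)$. Since $dF_k=h_k\,d\mu/w_k$, the accepted law is within $E|\widehat h_k-h_k|/w_k\le1/B$ of $F_k$ in total variation. The acceptance probability is at least $1/(2B)$. Thus $B^4$ trials per component supply $n_0$ draws for every component, except with probability $1/B$. Couple these with draws from $F_k$ and take a union bound. ∎

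### S4. Proof of Theorem 4

We use the orthogonality argument of Blum et al. (1994) and the set system of Nisan and Wigderson (1994). Put $t=c-1$, and let $\nu$ be uniform on $\{0,1\}^p$. In the null model, $K_0=1$ and both clusters have law $\nu$.

*Step 1: the alternatives.* Index the coordinates by $\mathcal A\times\mathbb F_r$, where $\mathcal A\subseteq\mathbb F_r$ has $t^2$ elements. The graphs over $\mathcal A$ of polynomials of degree less than $t$ form $r^t$ sets $S$. Each has size $t^2$, and any two share fewer than $t$ elements.

Fix $S$, and put $Y=\sum_{i\in S}x_i$ and $j_0=t(t-1)/2$. Partition the cube into the $t+3$ events

$$\{Y<j_0\},\qquad\{Y=j_0+j\}\quad(0\le j\le t),\qquad\{Y>j_0+t\}.$$

The central values lie within one standard deviation of the binomial mean. Hence each event has probability at least $\kappa/t$, for an absolute constant $\kappa>0$. Let the components be $\nu$ conditioned on these events. Define

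$$f_S=\frac{\kappa}{t}\cdot\frac{(-1)^j\binom tj2^{-t}}{\nu(Y=j_0+j)}\quad\text{on }\{Y=j_0+j\},$$

and put $f_S=0$ on the two tails. Then $|f_S|\le1$ and $\int|f_S|\,d\nu=\kappa/t$.

Given $Y$, a function of fewer than $t$ coordinates has a conditional mean that is a polynomial in $Y$ of degree less than $t$. The $t$th finite difference annihilates this polynomial. It follows that $\int f_S\,d\nu=0$, and that $\int f_Sf_{S'}\,d\nu=0$ for $S\ne S'$.

Give the two clusters the laws $(1\pm f_S)\nu$, which are $\kappa/t$ apart. Their weights are $w\pm v$, where $\mathbf 1^\top v=0$ and $\|v\|_1=\kappa/t$. Thus $\Xi=ww^\top+vv^\top$ has rank two, and the deficiency is $t+1=c$. Moreover,

$$\|aw+bv\|\ge\max\{|a|/\sqrt{K_0},\ |b|\|v\|-|a|\},$$

so both nonzero eigenvalues are at least $p^{-O(1)}$. Any two components are separated by a function $\pm2(Y-y)$ with $y$ a half-integer. Conditions 1, 2 and 4 follow.

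*Step 2: counting queries.* Relative to the null model, $(i,X,X')$ has density $1+g_S$, where

$$g_S=\pm f_S(x)\pm f_S(x')+f_S(x)f_S(x')$$

and both signs are that of the cluster. The $g_S$ are mutually orthogonal, with squared norms at most $3$.

Let $\tau_0=r^{-t/4}$. By Bessel's inequality, the expectation of a given query differs from its null value by more than $\tau_0/2$ for at most $12r^{t/2}$ sets $S$. Answer each query by its null value whenever the tolerance allows. An algorithm making fewer than $r^{t/2}/48$ queries then behaves as under the null for at least three quarters of the sets $S$, for each value of its random seed. If it is correct under the null with probability $2/3$, its average success probability over $S$ is at most $1/3+1/4<2/3$.

*Step 3: exponential-family components.* Let $y_k$ run through $j_0-1,\ldots,j_0+t+1$. Keep the weights, and replace the $k$th component by the law proportional to

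$$\frac{\exp\{-p^2(Y-y_k)^2\}}{\sum_l\exp\{-p^2(Y-y_l)^2\}}\,d\nu .$$

The log density ratios are affine in $x$, with coefficients of size $p^{O(1)}$. Hence Condition 3 holds. Each displayed fraction is within $K_0e^{-p^2}$ of the corresponding indicator. Every query expectation therefore changes by less than $\tau_0/2$, and the two clusters remain $1/B$ apart. Step 2 applies unchanged. ∎

## References

Anderson, J. A. (1979). Multivariate logistic compounds. *Biometrika* **66**, 17–26.

Arora, S., Ge, R., Kannan, R. and Moitra, A. (2012). Computing a nonnegative matrix factorization—provably. In *Proc. STOC*.

Bakshi, A., Diakonikolas, I., Jia, H., Kane, D. M., Kothari, P. K. and Vempala, S. (2022). Robustly learning mixtures of $k$ arbitrary Gaussians. In *Proc. STOC*.

Beigel, R., Reingold, N. and Spielman, D. (1995). PP is closed under intersection. *J. Comput. System Sci.* **50**, 191–202.

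Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. STOC*.

Bonnet-Guerrini, R., Ioannou-Nikolaides, J., Petersen, T. and Piuri, V. (2026). Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80**, 580–598.

Chen, S., Kontonis, V. and Shah, K. (2024). Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.

Diakonikolas, I. and Kane, D. M. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. FOCS*.

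Diakonikolas, I., Ma, M., Ren, L. and Tzamos, C. (2025). Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.

Do, N. T. and Dao, Q. H. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

Gopalan, P., Kim, M. P., Singhal, M. and Zhao, S. (2022). Low-degree multicalibration. In *Proc. COLT*.

Hao, B., Sun, W. W., Liu, Y. and Cheng, G. (2018). Simultaneous clustering and estimation of heterogeneous graphical models. *J. Mach. Learn. Res.* **18**, 7981–8038.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proc. ICML*.

Kanamori, T., Hirose, Y. and Yamamoto, S. (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

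Katz-Samuels, J., Blanchard, G. and Scott, C. (2019). Decontamination of mutual contamination models. *J. Mach. Learn. Res.* **20**.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45**, 983–1006.

Klivans, A. R. and Meka, R. (2017). Learning graphical models using multiplicative weights. In *Proc. FOCS*.

Klivans, A. R. and Servedio, R. A. (2008). Learning intersections of halfspaces with a margin. *J. Comput. System Sci.* **74**, 35–48.

Lee, J. D., Gilad-Bachrach, R. and Caruana, R. (2013). Using multiple samples to learn mixture models. In *Proc. NIPS*.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. In *Proc. FOCS*.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* **11**, 11–14.

Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *J. Comput. System Sci.* **49**, 149–167.

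Patrini, G., Rozza, A., Menon, A. K., Nock, R. and Qu, L. (2017). Making deep neural networks robust to label noise: A loss correction approach. In *Proc. CVPR*.

Roberts, M., Mani, P., Garg, S. and Lipton, Z. C. (2022). Unsupervised learning under latent label shift. In *Proc. NeurIPS*.

Sugasawa, S. (2021). Grouped heterogeneous mixture modeling for clustered data. *J. Amer. Statist. Assoc.* **116**, 999–1010.

Tosh, C., Krishnamurthy, A. and Hsu, D. (2021). Contrastive estimation reveals topic posterior information to linear models. *J. Mach. Learn. Res.* **22**.

Zeng, X., Ma, S. and Zhang, Q. (in press). Grouped heterogeneous Gaussian graphical models for high-dimensional clustered data. *Statist. Sinica*. doi:10.5705/ss.202024.0258.
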